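# A short proof that a Fiedler gap and a resonant loop cause harmonic instability of platoons with bounded gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strings of identical vehicles under bidirectional nearest-neighbor control with varying weights. Suppose that the nonzero Laplacian eigenvalues have a lower bound $\lambda_{\min}>0$ and the gains have an upper bound, both independent of the number of vehicles. Suppose also that one vehicle's loop, closed with gain $\lambda_{\min}$, has a peak above one. Herman, Martinec, Hurák and Šebek showed that the $\mathcal H_\infty$ norm of a stable platoon then grows exponentially with its length. We prove this by a single induction from the last vehicle to the leader, using Sylvester's criterion and the triangle inequality. The transfer function of the platoon is never computed, and the growth rate is explicit. An example shows that the upper bound, which the original statement leaves implicit, cannot be omitted.

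## I. Introduction

Vehicles that sense only their neighbors may amplify a movement of the leader as they pass it down the platoon. This is unavoidable when identical vehicles with two integrators in the open loop follow their predecessors [2]. In bidirectional control each vehicle also watches its follower. Weighting the front error more than the rear error can keep the nonzero Laplacian eigenvalues away from zero [3]. However, for double integrators with PD controllers, a constant asymmetry makes the peak of the frequency response grow exponentially with the length of the platoon [4].

Herman, Martinec, Hurák and Šebek [1, Thm. 3] traced this *harmonic instability* to the eigenvalue bound itself. They express the transfer function of the platoon as a product with one factor for each nonzero eigenvalue. The derivation uses a Jordan decomposition, identities for weighted sums of eigenvector entries, and a cancellation of symmetric functions. Their later paper [5] treats other inputs and outputs, starting from a product form obtained through spanning forests [6].

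The product form can be reached faster. It is equivalent to the passage-time formula for birth-and-death chains [7], which has a direct proof [8], and it also follows from Cramer's rule. Such shortcuts remove much of the length of the original proof but keep its four stages:

1. deriving and normalizing the product,
2. showing that the spectrum is real,
3. bounding the spectrum from above,
4. estimating the factors uniformly over the resulting interval.

Is a formula for the transfer function needed at all? We show that it is not. We keep the symmetrization that makes the spectrum real and replace the other three stages by one induction. Multiple eigenvalues and vanishing rear gains need no separate treatment. The same induction also covers finitely many vehicle types that amplify at a common frequency, for which the product form over the eigenvalues is unavailable.

Several ingredients are borrowed. Testing the platoon at one frequency where a single loop amplifies is the idea of [1]. Lemma 1 is the classical pivot test for tridiagonal matrices. Splitting a second-order recurrence by means of a positive solution is standard in the theory of disconjugacy [9], and frequency-dependent splittings of platoon equations appear in [10], [11]. What we have not found elsewhere is the use of a splitting at a fixed real shift to make the platoon equations contract from the tail to the leader.

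Section II sets up the model and Section III proves the theorem. Section IV discusses special cases and is not used in the proof.

## II. Preliminaries and model

The vehicles are numbered $1,\dots,N$, and vehicle 1 is the independently driven leader. Let $T_N(s)$ be the transfer function from the external input of vehicle 2 to the position of vehicle $N$. Asymptotic stability refers to the closed loop of vehicles $2,\dots,N$.

*Notation.* We write $\jmath=\sqrt{-1}$ and $\|F\|_\infty=\sup_{\omega>0}|F(\jmath\omega)|$, with the convention $1/\infty=0$.

**Definition 1** (Harmonic stability [4], [1]). Put $\gamma_N=\|T_N\|_\infty$. The platoon is *harmonically stable* if it is asymptotically stable for every $N$ and $\limsup_{N\to\infty}\gamma_N^{1/N}\le1$. If either condition fails, it is *harmonically unstable*.

### A. System model

A vehicle and its controller together have a rational open-loop transfer function $M(s)$. For $i=2,\dots,N$, the positions satisfy

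$$
y_i=M(s)\big[\mu_i(y_{i-1}-y_i)-\mu_i\epsilon_i(y_i-y_{i+1})+r_i\big]. \tag{1}
$$

Here $r_i$ is an external input. The gains $\mu_i>0$ and the asymmetries $\epsilon_i\ge0$ may depend on $N$. The last vehicle has no follower, so $\epsilon_N=0$. The signals $y_1$ and $r_2$ enter (1) only through $\mu_2y_1+r_2$. Hence $\mu_2T_N$ is the transfer function from $y_1$ to $y_N$.

The Laplacian $L=[l_{ij}]$ is the tridiagonal $N\times N$ matrix whose first row is zero and whose other rows have the entries

$$
l_{i,i-1}=-\mu_i,\qquad l_{ii}=\mu_i(1+\epsilon_i),\qquad l_{i,i+1}=-\mu_i\epsilon_i .
$$

Deleting the first row and column gives the reduced Laplacian $L_{\rm r}$. The spectrum of $L$ consists of $0$ and the spectrum of $L_{\rm r}$.

### B. Pivots and uniform boundedness

**Lemma 1.** *The eigenvalues of $L_{\rm r}$ are real. They all exceed a real number $\lambda$ if and only if the recursion*

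$$
p_{N+1}=1,\qquad p_i=1+\epsilon_i-\frac{\lambda}{\mu_i}-\frac{\epsilon_i}{p_{i+1}},\qquad i=N,\dots,2, \tag{2}
$$

*produces only positive numbers.*

*Proof.* Let $D_i$ be the principal minor of $L_{\rm r}-\lambda I$ belonging to vehicles $i,\dots,N$, and put $D_{N+1}=1$. Expansion along the first row gives

$$
D_i=\big(\mu_i(1+\epsilon_i)-\lambda\big)D_{i+1}-\mu_i\epsilon_i\mu_{i+1}D_{i+2},
$$

with the last term absent for $i=N$. Dividing by $\mu_iD_{i+1}$ shows that $p_i=D_i/(\mu_iD_{i+1})$ as long as the previously computed minors are positive. So all $p_i$ are positive exactly when all $D_i$ are.

Let $S$ be the symmetric tridiagonal matrix with the diagonal of $L_{\rm r}$ and off-diagonal entries $-\sqrt{\mu_i\epsilon_i\mu_{i+1}}$. The corresponding minors of $S-\lambda I$ obey the same recursion, so they equal $D_i$ for every $\lambda$. In particular, $S$ and $L_{\rm r}$ have the same eigenvalues. By Sylvester's criterion [12, Thm. 7.2.5], $S-\lambda I$ is positive definite exactly when its nested principal minors $D_N,\dots,D_2$ are positive. ∎

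For $\lambda=0$, every $p_i$ equals 1. The eigenvalues of $L_{\rm r}$ are therefore positive, and they are precisely the nonzero eigenvalues of $L$. The smallest is the *Fiedler eigenvalue*.

**Definition 2** (Uniform boundedness [1]). The nonzero eigenvalues of $L$ are *uniformly bounded* by $\lambda_{\min}>0$ if they are at least $\lambda_{\min}$ for every $N$.

## III. Harmonic instability

The test of [1] concerns the single loop

$$
T_{\min}(s)=\frac{\lambda_{\min}M(s)}{1+\lambda_{\min}M(s)} .
$$

**Theorem 1.** *Let the nonzero eigenvalues of $L$ be uniformly bounded by $\lambda_{\min}$, and let $\|T_{\min}\|_\infty>1$. Fix any $\delta$ with*

$$
0<\delta<\lambda_{\min}\left(1-\frac1{\|T_{\min}\|_\infty}\right).
$$

*For every $N$ for which the platoon is asymptotically stable, all gains $\mu_i$ exceed $\delta$ and*

$$
\gamma_N\ \ge\ \frac1{\mu_2}\prod_{i=2}^N\left(1-\frac{\delta}{\mu_i}\right)^{-1}. \tag{3}
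$$

*In particular, if $\mu_i\le\mu_{\max}$ for all $i$ and $N$, the platoon is harmonically unstable.*

*Proof.* Choose $\omega_0$ with $\lambda_{\min}\big(1-1/|T_{\min}(\jmath\omega_0)|\big)>\delta$ and put $z=1/M(\jmath\omega_0)$. Since $1/T_{\min}(\jmath\omega_0)=1+z/\lambda_{\min}$, this choice means $|z+\lambda_{\min}|<\lambda_{\min}-\delta$. By continuity, some $\lambda<\lambda_{\min}$ satisfies

$$
|z+\lambda|\le\lambda-\delta. \tag{4}
$$

For this $\lambda$, the numbers $p_i$ in (2) are positive by Lemma 1.

Let the leader oscillate at frequency $\omega_0$, with all $r_i=0$. Write $y_i$ for the complex steady-state amplitudes, normalized so that $y_1=1$ and hence $y_N=\mu_2T_N(\jmath\omega_0)$. Set $y_{N+1}=y_N$. Equation (1) becomes

$$
y_{i-1}=\Big(1+\epsilon_i+\frac z{\mu_i}\Big)y_i-\epsilon_iy_{i+1}.
$$

Substitute $1+\epsilon_i=p_i+\lambda/\mu_i+\epsilon_i/p_{i+1}$ from (2), and put $w_i=y_{i-1}-p_iy_i$. This gives

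$$
w_i=\frac{z+\lambda}{\mu_i}\,y_i+\frac{\epsilon_i}{p_{i+1}}\,w_{i+1}. \tag{5}
$$

Define $m_N=|y_N|$ and $m_{i-1}=(1-\delta/\mu_i)m_i$. We claim that, for $i=N,\dots,1$,

$$
|y_i|\le m_i,\qquad |w_{i+1}|\le(1-p_{i+1})\,m_i. \tag{6}
$$

This is true for $i=N$, because $w_{N+1}=0$. If it is true for some $i\ge2$, then (5), (4) and (2) give

$$
|w_i|\le\Big(\frac{\lambda-\delta}{\mu_i}+\frac{\epsilon_i}{p_{i+1}}-\epsilon_i\Big)m_i
=\Big(1-p_i-\frac\delta{\mu_i}\Big)m_i
=m_{i-1}-p_im_i .
$$

Hence $|y_{i-1}|\le p_i|y_i|+|w_i|\le m_{i-1}$. Since $m_i\ge m_{i-1}$, we also have $|w_i|\le(1-p_i)m_{i-1}$. This proves (6).

At the leader, (6) reads $1\le m_1$. The $m_i$ are therefore all positive, which gives $\mu_i>\delta$, and

$$
1\le \mu_2\,|T_N(\jmath\omega_0)|\prod_{i=2}^N\Big(1-\frac\delta{\mu_i}\Big).
$$

This implies (3).

Finally, let $\mu_i\le\mu_{\max}$. If asymptotic stability fails for some $N$, the platoon is harmonically unstable by definition. Otherwise (3) gives

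$$
\liminf_{N\to\infty}\gamma_N^{1/N}\ge\frac{1}{1-\delta/\mu_{\max}}>1 .\qquad ∎
$$

Theorem 1 contains the full result proved in [1, Thm. 3]. The statement there lists no upper bound, but its proof uses an upper bound $\lambda_{\max}$ on the eigenvalues that is independent of $N$. Any such bound implies ours. Indeed, $\mu_i\le l_{ii}\le\lambda_{\max}$, because a diagonal entry of the symmetric matrix $S$ cannot exceed its largest eigenvalue.

## IV. Special cases

We first check that the conclusion can fail when no upper bound is imposed.

**Example 1.** Take $M(s)=(s+1)/s^2$, $\epsilon_i=0$ and $\mu_i=i^2$. The matrix $L_{\rm r}$ is triangular with eigenvalues $i^2$, so $\lambda_{\min}=4$ is a uniform bound, and $|T_{\min}(2\jmath)|^2=5/4$. The closed-loop polynomials $s^2+i^2s+i^2$ are stable. At every frequency, $z=1/M(\jmath\omega)$ has real part $-\omega^2/(1+\omega^2)>-1$. Thus

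$$
|y_{i-1}|=|1+z/i^2|\,|y_i|\ge(1-i^{-2})|y_i|,
$$

and consequently

$$
\gamma_N\le\frac14\prod_{i=2}^N(1-i^{-2})^{-1}=\frac{N}{2(N+1)}<\frac12 .
$$

This platoon is harmonically stable.

For predecessor following with equal gains, that is, $\epsilon_i=0$ and $\mu_i=\lambda_{\min}$, estimate (3) is sharp. In that case $\gamma_N=\|T_{\min}\|_\infty^{N-1}/\mu_2$, which is the limit of the right-hand side as $\delta$ approaches its upper bound.

When the front weights dominate, recursion (2) also supplies the eigenvalue bound. The proof is in the Appendix.

**Lemma 2.** *If $\epsilon_i\le\epsilon_{\max}<1$ and $\mu_i\ge\mu_{\min}>0$ for all $i$ and $N$, then the nonzero eigenvalues of $L$ are uniformly bounded by $\mu_{\min}(1-\sqrt{\epsilon_{\max}})^2$.*

For equal weights this value is known [1, Sec. IV]. With the normalization $\mu_{\min}=1$, it is larger than the bound $(1-\epsilon_{\max})^2/(2+2\epsilon_{\max})$ given for varying weights in [1, Thm. 1].

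Each step of the induction involves the dynamics of only one vehicle, so the vehicles need not be identical.

**Corollary 1.** *Let each vehicle have its own open loop $M_i$, taken from a fixed finite set. Assume that the nonzero eigenvalues of $L$ are uniformly bounded by $\lambda_{\min}$ and that $\mu_i\le\mu_{\max}$ for all $i$ and $N$. If there is one frequency $\omega_0$ at which $|T_{\min}(\jmath\omega_0)|>1$ for every model in the set, the platoon is harmonically unstable.*

*Proof.* The numbers $z_i=1/M_i(\jmath\omega_0)$ take finitely many values, each with $|z_i+\lambda_{\min}|<\lambda_{\min}$. One pair $\lambda<\lambda_{\min}$, $\delta>0$ therefore satisfies (4) for all of them. Repeat the proof of Theorem 1 with $z_i$ in place of $z$ in (5). ∎

A common frequency exists if every model has the form $ks^{-2}(1+O(s))$ near $s=0$, each with its own $k>0$. Then $z=-\omega^2/k+O(\omega^3)$, so $|z+\lambda_{\min}|<\lambda_{\min}$ for all small $\omega>0$.

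Some restriction on the models is needed. Pates [11] keeps the amplification bounded by using infinitely many controllers that amplify in disjoint frequency bands. Lower bounds for heterogeneous strings under different hypotheses, including a settling-performance requirement, are given in [13].

## V. Conclusion

A uniform bound on the Fiedler eigenvalue makes the pivots of the shifted Laplacian positive. At a frequency where $|T_{\min}|>1$, these pivots turn the platoon equations into a contraction from the tail to the leader, with factor $1-\delta/\mu_i$ at vehicle $i$. For a stable platoon with uniformly bounded gains, the leader's motion is therefore amplified exponentially at the tail. This proves the theorem of [1] without its product form.

## Appendix: Proof of Lemma 2

Put $a=\sqrt{\epsilon_{\max}}$ and take any $\lambda<\mu_{\min}(1-a)^2$. We show that every $p_i$ in (2) exceeds $a$. This holds for $p_{N+1}=1$. If $p_{i+1}>a$, then

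$$
\epsilon_i\Big(\frac1{p_{i+1}}-1\Big)\le a-a^2 .
$$

Indeed, the left-hand side is nonpositive when $\epsilon_i=0$ or $p_{i+1}\ge1$, and otherwise it is at most $a^2(1/a-1)$. Hence

$$
p_i>1-(1-a)^2-(a-a^2)=a .
$$

By Lemma 1, the eigenvalues of $L_{\rm r}$ exceed every such $\lambda$. ∎
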